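\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\system}{\textsc{FedLift}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\system: Optimal Federated Feature Learning for Heterogeneous Models via a Bottleneck Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
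Model-heterogeneous federated learning lets each device train a model of the rank it can afford, in the hope that weak and strong devices benefit from each other. Convergence theorems do not say what such a federation can learn. We determine this for a hidden direction in $d$ dimensions shared by all clients, when each example is used in one differentially private gradient step. Clients may differ in first-layer rank, batch size, noise level and labelling rule. An explicit one-dimensional minimization decides learnability up to polylogarithmic factors. Above the threshold, a weighted aggregation method succeeds in $O(\log d)$ rounds. Below it, every choice of later layers, loss, optimizer and aggregation rule fails, even with unlimited computation. For a common information exponent $k\ge3$, the federation needs $\widetilde\Theta(d^{k-1}/\bar r^{\,k/2-1})$ effective examples, where $\bar r$ is the power mean of order $\lfloor (k-1)/2\rfloor$ of the ranks. Rank thus matters although the target has rank one. For odd $k$, weak and strong devices can succeed together when each group has polynomially too little data to succeed alone. For even $k$ they cannot.
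\end{abstract}

\section{Introduction}

Federated learning (FL)~\cite{fedavg} trains a shared model on data that stays on the clients' devices. When the devices differ in memory and speed, the server can give them models of different sizes. HeteroFL~\cite{heterofl} does so by removing channels, and FedHM~\cite{fedhm} by factorizing layers at a device-dependent rank. The authors of FedHM report that small models improve when aggregated with large ones. They also give larger models more weight and leave the first layers unfactorized. These choices rest on experiments. The convergence theorem of FedHM, like later analyses~\cite{zhou,shulgin}, bounds a gradient norm and treats small models as a source of error.

Such bounds leave open the question behind these choices: \emph{what can a given population of devices learn together?} In hard feature learning problems a random initialization is already nearly stationary, so a small gradient says little. Even for one machine, tight rates are known mainly at two extremes. For a single-index target with information exponent $k\ge3$, online SGD on one neuron needs about $d^{k-1}$ examples~\cite{bagj,barzilai}. Methods that process the whole input nonlinearly need about $d^{k/2}$~\cite{smoothing,gaps}. The first lower bound concerns particular algorithms, and the second concerns statistical queries or low-degree polynomials. Neither says how the contributions of unequal devices combine.

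We answer the question for single-index targets and private gradient steps. Suppose the server has a direction whose squared overlap with the target is $q/d$. We compute the amount of information $\cS(q)$ that the clients can supply at this level. The federation passes level $q$ if $\cS(q)$ is well above $q$, and it is stuck there if $\cS(q)$ is well below $q$. Learnability is therefore decided by the worst level. High rank is valuable at low levels and irrelevant at high ones, so different devices can be indispensable at different stages.

Our contributions are the following. (1) We characterize, up to polylogarithmic factors, the federations that can learn the target, with heterogeneous models and non-IID labels. (2) We prove the lower bound for every adaptive server, with actual random examples and no computational conjecture. (3) We match it with \system, a polynomial-time method whose aggregation weights depend on rank and flatten during training. (4) We derive a power-mean law for the effective rank, and show that the parity of $k$ decides whether weak and strong devices gain polynomially from each other.

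\section{Federated Feature Learning on Heterogeneous Devices}\label{sec:model}

There are $P$ clients. Client $p$ holds $B_p$ examples $(x,y)\in\R^{2d}\times\{\pm1\}$, and all examples are independent. The input is a centered Gaussian with known covariance. In an eigenbasis we write $x=(\nu,z)$, where $z\sim N(0,I_d)$ and $\nu\in\R^d$ collects directions of larger variance. The labels of client $p$ satisfy
\[
\E[y\mid x]=g_p(\ip wz).
\]
The links $g_p$ are known, and the unit vector $w\in\R^d$ is unknown. Thus every client's Bayes classifier has a first layer of rank one. The \emph{information exponent} $k_p$ is the least $j\ge1$ with $\E[g_p(Z)\He_j(Z)]\ne0$, where $Z\sim N(0,1)$ and $\He_j$ is the monic Hermite polynomial. We call this nonzero value $c_p$, and write
\[
k_p-1=2\iota_p+\epsilon_p,\qquad \epsilon_p\in\{0,1\}.
\]

\subsection{Overview of the Protocol}

Client $p$ can run networks whose first layer has rank $r_p$. The server contacts each client at most once, in any adaptive order, and sends a network and a loss. The client performs a DP-SGD step~\cite{abadi}. It clips each example's gradient to norm one, obtaining $\phi(x,y)$, and uploads
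\begin{equation}\label{eq:upload}
M=\sum_{i=1}^{B_p}\phi(x_i,y_i)+\sigma_p\,\zeta,\qquad \zeta\sim N(0,I).
\end{equation}
Our lower bound allows a larger class of maps $\phi$.

\begin{definition}\label{def:query}
A \emph{rank-$r$ query} is a measurable map $\phi:\R^{2d}\times\{\pm1\}\to\R^N$, for any $N$, such that $\|\phi\|\le1$ and each coordinate of $\phi$ is a function of $y$, of $\|x\|$, and of at most $r+1$ linear forms in $x$. The forms may differ between coordinates.
\end{definition}

Consider any loss that depends on $x$ through $V^\top x$ and $\|x\|$, with $V\in\R^{2d\times r}$. Its gradient in $V$ is $x\delta^\top$. The vector $\delta$, the gradients of all other parameters and the clipping factor are functions of $(V^\top x,\|x\|,y)$. Hence the clipped gradient is a rank-$r$ query. This covers arbitrary later layers, input normalization, and first layers of width $r$.

A device that takes several local steps on fresh minibatches is represented by several clients, since the server can simulate its optimizer. Fresh minibatches are also the sampling model in the analysis of FedHM. Refactorization, weight decay and aggregation are computations on the uploads, so they are unrestricted.

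\subsection{Local Factorized Training}\label{sec:local}

We now describe \system. The server holds a unit vector $u\in\R^d$.

\noindent\textbf{First Layer.} Client $p$ receives a matrix $V$ with $r_p$ orthonormal columns in the $z$-space. The first column is $u$. The others form a uniformly random frame in $u^\perp$, drawn afresh for each client.

\noindent\textbf{Head and Loss.} For $s\in\R^{r_p}$ let
\[
F_p(s)=s_1^{\epsilon_p}\bigl(s_1^2+\|s\|^2/\sqrt{r_p}\bigr)^{\iota_p}.
\]
For a polynomial $F$, obtain $F^\diamond$ by replacing each monomial $\prod_i s_i^{a_i}$ with $\prod_i\He_{a_i}(s_i)$. This operation commutes with derivatives. The head is $\Psi_p=(\int_0^{s_1}F_p\,ds_1)^\diamond$, and the loss is
\[
-(y-\bar y_p)\,\Psi_p(V^\top x)/\kappa,\qquad \bar y_p=\E g_p(Z),\qquad \kappa^2=C_0\,d\,\Lambda^K .
\]
Here $\Lambda=\log(5dP)$, $K$ bounds the exponents, and $C_0$ is a large constant.

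\subsection{Model Shape Alignment and Aggregation}

From each upload the server keeps the $z$-block of the first column and multiplies it by $-\kappa$. This gives a vector $m_p\in\R^d$, whatever the client's rank. For a level $q\in[1,d]$ and $k-1=2\iota+\epsilon$, define
\begin{equation}\label{eq:phi}
\Phi_{k,r}(q)=\frac{q^{k-1}+q^{\epsilon}r^{\iota}}{d^{\,k-1}},\qquad \Phi_p=\Phi_{k_p,r_p}.
\end{equation}
At level $q$ the server uses a group $A$ of fresh clients and sets
\begin{equation}\label{eq:agg}
u\leftarrow\frac{\sum_{p\in A}\alpha_pm_p}{\|\sum_{p\in A}\alpha_pm_p\|},\qquad
\alpha_p=\operatorname{sign}(c_p)\,\frac{B_p}{\sigma_p^2}\sqrt{\Phi_p(q)}.
\end{equation}

\begin{algorithm}[ht]
\caption{\system}\label{alg:main}
\KwIn{Client parameters and a target level $Q\in[1,d]$, by default $Q=d$.}
Set $R=\lceil\log_2Q\rceil+1$ and $q_j=\min(2^j,Q)$ for $0\le j<R$\;
Choose the starting level $j_0$ and disjoint groups $A_{j_0},\dots,A_{R-1}$ by Lemma~\ref{lem:schedule}\;
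Draw $u$ uniformly from the unit sphere\;
\For{$j=j_0,\dots,R-1$}{
Each $p\in A_j$, in parallel, uploads \eqref{eq:upload} for the network of Section~\ref{sec:local}\;
Update $u$ by \eqref{eq:agg} with $A=A_j$ and $q=q_j$\;
}
\Return $\hat w=u$\;
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Capacity and Model Size}

The \emph{effective sample size} of client $p$ is $n_p=B_p^2/(\sigma_p^2d)$, and $n=\sum_pn_p$. When $B_p=d$ and $\sigma_p=1$, the added noise is comparable to ordinary minibatch noise, and $n$ is the actual number of examples. The \emph{supply} at level $q$ and the \emph{capacity} of the federation are
\begin{equation}\label{eq:cap}
\cS(q)=\sum_{p=1}^Pn_p\Phi_p(q),\qquad \cC=\min_{1\le q\le d}\frac{\cS(q)}{q}.
\end{equation}

\subsection{Threshold Analysis}

\begin{assumption}\label{as:link}
There are constants $K,L$ such that each $g_p:\R\to[-1,1]$ is continuously differentiable, with $|g_p'|\le L$, $k_p\le K$ and $|c_p|\ge1/L$. Also $1\le r_p\le d$, $1\le B_p\le d$ and $\sigma_p\ge1$.
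\end{assumption}

Such links exist for every exponent $k$: divide the $k$-th derivative of a smooth nonnegative bump by the Gaussian density, and rescale. We call $r_p=d$ full rank, since such a client can see all of $z$.

\begin{assumption}\label{as:spec}
The coordinate $\nu_i$ has variance $d\,2^{-\lfloor\log_2i\rfloor}$.
\end{assumption}

Thus the $i$-th eigenvalue of the whole covariance is within a factor two of $d/i$. We use this power law only to control the access to $\|x\|$ that clipping and normalization provide. For isotropic inputs, $\|x\|$ would itself be a useful full-rank statistic~\cite{joshi}. Our results also hold for $x=z\sim N(0,I_d)$ when queries do not use $\|x\|$; see the end of the appendix.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:link} and~\ref{as:spec} hold, with $P\le d^{O(1)}$ and $d\to\infty$.
\begin{enumerate}
\item[(a)] Suppose $\cC\ge(\log d)^{K+3}$. For every $w$, with probability at least $0.96$, Algorithm~\ref{alg:main} returns $\hat w$ with
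\[
1-\ip{\hat w}{w}^2=O\bigl(d(\log d)^{K+2}/n\bigr)=o(1).
\]
\item[(b)] Suppose $\cC\le(\log d)^{-K-1}$, and let $w$ be uniform on the sphere. Take any server that sends each client $p$ at most one rank-$r_p$ query. With probability $1-o(1)$, its estimate satisfies $\ip{\hat w}{w}^2=o(1)$. Moreover, any classifier that it outputs for a fixed client, of any size, beats the best constant guess by only $o(1)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} in the appendix are nonasymptotic, and also describe partial recovery. For a common exponent the minimum in \eqref{eq:cap} can be evaluated.

\begin{corollary}\label{cor:mean}
Let all exponents equal $k\ge3$. Put $\iota=\lfloor(k-1)/2\rfloor$ and $\bar r=(\sum_p\frac{n_p}{n}r_p^\iota)^{1/\iota}$. Then
\[
n/n^*\le\cC\le2n/n^*,\qquad\text{where}\qquad n^*=d^{\,k-1}/\bar r^{\,k/2-1}.
\]
\end{corollary}

\begin{table}[ht]
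\centering
\caption{Sample complexity for exponent $k\ge3$, up to logarithms. The rows use different observation models.}
\begin{tabular}{lll}
\toprule
Setting & Examples & Lower bound applies to\\
\midrule
One neuron or constant width~\cite{bagj,barzilai} & $d^{k-1}$ & online SGD\\
Unrestricted rank~\cite{smoothing,gaps} & $d^{k/2}$ & statistical queries, low-degree tests\\
Any mixture of ranks (this paper) & $d^{k-1}/\bar r^{\,k/2-1}$ & any use of the uploads \eqref{eq:upload}\\
\bottomrule
\end{tabular}
\end{table}

The lower bound has three steps. We first show that a fixed rank-$r$ query has Fisher information $O(B^2\sigma^{-2}\Phi_{k,r}(q))$ for all directions outside a set of measure $2e^{-q}$. We then alter the labels on that set, in a Lipschitz way, so that the bound holds everywhere. Finally, the logarithmic Sobolev inequality bounds the mutual information of the altered experiment by $O(\cS(q))$. If this is much less than $q$, the server is unlikely ever to place $w$ in an exceptional set, and then the two experiments agree.

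\section{Consequences and Analysis}

The statements below follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:mean}. We omit polylogarithmic factors.

\noindent\textbf{Weak and Strong Devices, Odd Exponent.}
Let full-rank devices hold $n_s$ effective examples, and let rank-one devices hold $n_w\ge n_s$. Alone, the groups need $d^{k/2}$ and $d^{k-1}$ examples respectively. For odd $k\ge3$ and $n_w$ below $d^{k-1}$, the joint threshold is
\[
n_w\,n_s^{\,k-2}\approx d^{\,k(k-1)/2}.
\]
So for every $0<\gamma<1/2$, the sizes $n_s=d^{k/2-\gamma}$ and $n_w=d^{k/2+(k-2)\gamma}$ suffice together, while neither group alone beats a constant guess. For $k=3$, an example is $n_s=d^{5/4}$ and $n_w=d^{7/4}$, against separate requirements of $d^{3/2}$ and $d^2$. The strong devices produce a faint overlap, and the weak devices amplify it.

\noindent\textbf{Weak and Strong Devices, Even Exponent.}
If all exponents are even, then $\cS(q)/q$ is nondecreasing. Hence $\cC=\cS(1)$ is additive over clients. Two groups can then succeed together only if one of them is within polylogarithmic factors of succeeding alone.

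\noindent\textbf{Unequal Hardware.}
For $k=3,4$, only the average rank matters. For $k\ge5$, unequal ranks are better than equal ranks with the same average. A federation of rank-two devices needs $d^{k-1}$ examples. If instead a fraction $1/d$ of the data sits on full-rank devices and the rest on rank-one devices, the average rank is below two and $d^{k/2+1}$ examples suffice.

\noindent\textbf{Aggregation Weights and Hybrid Networks.}
Among otherwise equal clients, the weights \eqref{eq:agg} are proportional to $(q^{2\iota}+r_p^\iota)^{1/2}$. They begin as a power of the rank and become nearly uniform once $q^2$ exceeds all ranks. This is an explicit counterpart of the temperature in FedHM. Our results also support its decision to spare the first layer. No later layer can compensate for a narrow first one, whereas the head $\Psi_p$ uses only the two numbers $s_1$ and $\|s\|^2$.

\noindent\textbf{Non-IID Labels.}
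Let rank-one devices hold $n_1=d^\gamma$ effective examples of exponent one, with $0<\gamma<1$, and $n_k$ of exponent $k\ge3$. Then $\cS(q)\asymp n_1+n_k(q/d)^{k-1}$. The threshold is $n_k\approx d^{k-1}/n_1^{k-2}$.

\section{Related Work}

\noindent\textbf{Heterogeneous Federated Learning.}
HeteroFL~\cite{heterofl}, FedHM~\cite{fedhm} and spectral sharding~\cite{sharding} construct submodels for weak devices. Analyses of such methods bound the bias caused by model reduction~\cite{zhou,shulgin} or describe rank collapse under averaging~\cite{collapse}. Cai et al.~\cite{cai} obtain minimax rates for nonparametric regression with unequal sample sizes and privacy budgets, without a constraint on model size.

\noindent\textbf{Single-Index Models.}
Ben Arous et al.~\cite{bagj} analyze online SGD through the information exponent. Barzilai and Shamir~\cite{barzilai} prove lower bounds for unmodified SGD on general networks with narrow first layers, under a conditioning hypothesis. They need no added noise but fix the optimizer, so their result and ours are incomparable. The rate $d^{k/2}$ is attained by smoothing~\cite{smoothing}, partial traces~\cite{gaps} and weight perturbation~\cite{chen}. Our head $\Psi_p$ applies the partial-trace idea~\cite{hsss,gaps} inside a random subspace. The role of the input norm, and the difference between odd and even exponents at full rank, are discussed by Joshi et al.~\cite{joshi}.

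\noindent\textbf{Information-Theoretic Lower Bounds.}
Lower bounds for gradient descent with added Gaussian noise appear in~\cite{abbe}. Dudeja and Hsu~\cite{dudeja} explain overparameterization in tensor problems through memory. Fisher information under privacy is studied in~\cite{barnes,cai}, and its conversion to mutual information by a logarithmic Sobolev inequality is developed in~\cite{aras}. Rajaraman et al.~\cite{ridge} track information against overlap in ridge bandits. They bound the gain per step by the squared signal. We bound it by the squared gradient of the signal, which saves a factor $q$. The saving matters here because the bottleneck for odd $k$ is at $q\approx\sqrt{\bar r}$.

\section{Conclusion, Limitations, and Broader Impact}

One bottleneck formula determines when a heterogeneous federation can learn a shared feature from private gradients. The upper and lower bounds differ by polylogarithmic factors. We treat Gaussian inputs, one hidden direction, known links and batches of size at most $d$. Rank refers to the first layer as a linear map on the whole input, so a convolution with few channels may have high rank. We do not treat adaptive reuse of examples, and we report no experiments. The lower bound uses the added noise: without it, a gradient can reveal its example. In practical terms, the results show that excluding either weak or strong devices can prevent everyone from learning.

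\appendix
\section{Threshold Analysis}

We first fix notation, then prove the lower and upper bounds, and finally deduce Theorem~\ref{thm:main} and Corollary~\ref{cor:mean}. Assumptions~\ref{as:link} and~\ref{as:spec} hold throughout, and $d\ge3$.

\subsection{Notation and Definitions}

The constants $c,C>0$ depend only on $K$ and $L$. The norm $\|\cdot\|$ is Euclidean or Hilbert--Schmidt, and $\|\cdot\|_t$ is the $L^t$ norm of a random variable. We write $v_U$ for the projection of $v$ onto a subspace $U$. The uniform measure on the unit sphere of $\R^d$ is $\pi$, and gradients in $w$ are taken along the sphere. A family of densities $f_w$ has Fisher information $J(w)=\int\|\nabla f_w\|^2/f_w$.

Let $\He_a(\zeta)$ be the Hermite tensor of a standard Gaussian vector. For symmetric tensors,
\[
\E\bigl[\ip{T}{\He_a}\ip{T'}{\He_a}\bigr]=a!\,\ip T{T'}.
\]
We write $f_{[a]}$ for the component of $f$ of Hermite degree $a$. It satisfies $\sum_i\|\partial_if_{[a]}\|_2^2=a\|f_{[a]}\|_2^2$. We use two published results.

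\begin{itemize}
\item[(F1)] \emph{Logarithmic Sobolev inequality}~\cite{mw}. For Lipschitz $f$ on the sphere, $\operatorname{Ent}_\pi(f^2)\le\frac2{d-1}\E_\pi\|\nabla f\|^2$. It implies~\cite{aida}, for $t\ge2$ and $\tau>0$,
\[
\|f-\E_\pi f\|_t^2\le\frac{t-1}{d-1}\bigl\|\,\|\nabla f\|\,\bigr\|_t^2,\qquad
\pi(f\ge\E_\pi f+\tau)\le e^{-(d-1)\tau^2/(2\operatorname{Lip}(f)^2)}.
\]
\item[(F2)] \emph{Gaussian hypercontractivity}~\cite{nelson}. For $t\ge2$, $\|f\|_t^2\le\sum_a(t-1)^a\|f_{[a]}\|_2^2$. Summing over coordinates, a Hilbert-valued $f$ of Hermite degree $a$ satisfies $\|\,\|f\|^2\|_q\le(2q)^a\,\E\|f\|^2$ for $q\ge1$.
\end{itemize}

\subsection{Lower Bound Proofs}

Fix $q\in[1,d]$ and put $\Delta=\sqrt{q/d}$. For a function $f$ on the sphere, let $f^\#(w)$ be its supremum over the geodesic ball of radius $\Delta$ around $w$. We begin with polynomials that depend on few directions.

\begin{lemma}\label{lem:poly}
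Let $U\subseteq\R^d$ have dimension at most $s$. Let $\cT$ be a symmetric $a$-linear map from $U$ to a Hilbert space, with $a\le K$. Put $f(w)=\|\cT[w_U^{\otimes a}]\|^2$. Then, under $\pi$,
\[
\|f^\#\|_q\le C\|\cT\|^2\,d^{-a}\sum_{0\le i\le a/2}s^iq^{a-2i}.
\]
\end{lemma}

\begin{proof}
Write $\zeta=\|\zeta\|w\sim N(0,I_d)$, with $\|\zeta\|$ independent of $w$. The Hermite expansion is
\[
\cT[\zeta_U^{\otimes a}]=\sum_{i\le a/2}\frac{a!}{2^i\,i!\,(a-2i)!}\,(\tr^i\cT)[\He_{a-2i}(\zeta_U)],
\]
where $\tr$ contracts two arguments over an orthonormal basis of $U$. Cauchy--Schwarz gives $\|\tr^i\cT\|^2\le s^i\|\cT\|^2$. By independence and (F2),
\[
\bigl\|\,\|\zeta\|^{2a}\bigr\|_q\,\|f\|_q\le C\|\cT\|^2\sum_{i\le a/2}s^iq^{a-2i}.
\]
The first factor is at least $d^a$ by Jensen's inequality. This proves the bound for $f$.

Expanding $(w_U+h)^{\otimes a}$ with $\|h\|\le\Delta$ gives
\[
f^\#(w)\le C\sum_{j=0}^a(q/d)^j\,\|\cT[w_U^{\otimes(a-j)},\,\cdot\,]\|^2.
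\]
Each term comes from a Hilbert-valued $(a-j)$-linear map of norm $\|\cT\|$. Applying the bound just proved to each term finishes the proof.
\end{proof}

The next lemma is where the rank constraint enters.

\begin{lemma}\label{lem:visible}
Let $g$ be a link of exponent $k$. Let $\psi$ be a bounded function of $\|x\|$ and of at most $s$ linear forms in $x$, where $s\ge1$. Put $\mu(w)=\E[\psi(x)g(\ip wz)]$. Then
\[
\bigl\|(\|\nabla\mu\|^2)^\#\bigr\|_q\le C\,\Phi_{k,s}(q)\,\|\psi\|_*^2,\qquad
\|\psi\|_*^2=\E\bigl[\psi^2(1+\|z\|^2/d)^k\bigr].
\]
\end{lemma}

\begin{proof}
Put $\ell=k-1$ and $\bar\psi(z)=\E[\psi\mid z]$.

\emph{Step 1: removing the norm.} Suppose first that $s\le d/(24k)$. Let $U$ be the span of the $z$-parts of the forms. We claim that $\bar\psi$ is invariant under orthogonal maps of $U^\perp$, and that for unit $e\perp U$ and $b\le\ell$,
\begin{equation}\label{eq:smooth}
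\|\partial_e^b\bar\psi\|_2^2\le C(s/d^2)^{\lceil b/2\rceil}\|\psi\|_*^2 .
\end{equation}

Choose $j$ with $6ks\le2^j<12ks$. The coordinates $\nu_i$ with $2^j\le i<2^{j+1}$ have the common variance $\lambda=d/2^j\ge d/(12ks)$. Their span contains $k$ mutually orthogonal subspaces of dimension $5s$ on which all the forms vanish. Let $X_1,\dots,X_k$ be the squared norms of $\nu$ on these subspaces, and let $\nu'$ be the rest of $\nu$. These variables and $z$ are independent, and $X_i\sim\lambda\chi^2_{5s}$. The density $f$ of $X_i$ is $C^1$ on $\R$, with
\[
\int\frac{(f')^2}{f}=\frac1{2\lambda^2(5s-4)}\le\frac{Cs}{d^2}.
\]

With $\tau=\|z_{U^\perp}\|^2$, the function $\psi$ depends only on $(\nu',z_U,\tau+\sum_iX_i)$. Hence $\bar\psi=\Theta(z_U,\tau)$ for some $\Theta$, which proves the invariance. Moving one derivative onto each of $m\le k$ densities gives
\[
\partial_\tau^m\Theta=(-1)^m\,\E\Bigl[\psi\prod_{i\le m}\frac{f'}{f}(X_i)\Bigm|z\Bigr],
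\qquad\text{so}\qquad
|\partial_\tau^m\Theta|^2\le(Cs/d^2)^m\,\E[\psi^2\mid z].
\]
By the chain rule, $\partial_e^b\bar\psi$ is a fixed linear combination of the terms $\ip ez^{2m-b}\partial_\tau^m\Theta$ with $b/2\le m\le b$. Given $(z_U,\tau)$, the vector $z_{U^\perp}$ is uniform on a sphere in dimension at least $d/2$. So the conditional mean of $\ip ez^{2i}$ is at most $C(\tau/d)^i$ for $i\le k$. Since $\E[\psi^2\mid z]$ depends only on $(z_U,\tau)$, this proves \eqref{eq:smooth}.

If $s>d/(24k)$, take $U=\R^d$. Then only $b=0$ occurs below, and \eqref{eq:smooth} is Jensen's inequality. In both cases $\dim U\le24ks$.

\emph{Step 2: using the exponent.} Let $h_j=\He_j/\sqrt{j!}$. Gaussian integration by parts gives $g'=\sum_{j\ge\ell}\gamma_jh_j$, and $\sum_j\gamma_j^2\le L^2$. For a unit vector $e\perp w$, integrating by parts $\ell$ times along $w$ gives
\begin{align*}
\ip{\nabla\mu(w)}e&=\sum_{j\ge\ell}\gamma_j\,\E\bigl[\bar\psi_{[j+1]}\,h_j(\ip wz)\ip ez\bigr]\\
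&=\sum_{j\ge\ell}\gamma_j\sqrt{\frac{(j-\ell)!}{j!}}\;\E\bigl[(\partial_w^\ell\bar\psi_{[j+1]})\,h_{j-\ell}(\ip wz)\ip ez\bigr].
\end{align*}
Here $\partial_w$ is the derivative in $z$ along the fixed vector $w$. Apply Cauchy--Schwarz in $j$, and then Bessel's inequality over an orthonormal basis of $w^\perp$. Since $j!/(j-\ell)!\ge((j+1)/k)^\ell$,
\[
\|\nabla\mu(w)\|^2\le C\sum_{m\ge k}m^{-\ell}\,\|\partial_w^\ell\bar\psi_{[m]}\|_2^2 .
\]

Write $w=w_U+v$ and expand $\partial_w^\ell$ into the terms $\partial_{w_U}^a\partial_v^b$ with $a+b=\ell$. Each $\bar\psi_{[m]}$ is invariant under orthogonal maps of $U^\perp$. So we may replace $v$ by $\|v\|e_0$ inside the norms, for one fixed unit vector $e_0\perp U$. Define $L^2$-valued maps on $U$ by
\[
\cT_a[u_1,\dots,u_a]=\sum_{m\ge k}m^{-\ell/2}\,\partial_{u_1}\cdots\partial_{u_a}\partial_{e_0}^b\bar\psi_{[m]} .
\]
The summands are orthogonal, and $\cT_a$ does not depend on $w$. As $\|v\|\le1$,
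\[
\|\nabla\mu(w)\|^2\le C\sum_{a+b=\ell}\|\cT_a[w_U^{\otimes a}]\|^2,\qquad
\|\cT_a\|^2\le\sum_{m\ge k}m^{a-\ell}\|\partial_{e_0}^b\bar\psi_{[m]}\|_2^2\le\|\partial_{e_0}^b\bar\psi\|_2^2 .
\]
The last step uses $\partial_{e_0}^b\bar\psi_{[m]}=(\partial_{e_0}^b\bar\psi)_{[m-b]}$.

\emph{Step 3: collecting terms.} By Lemma~\ref{lem:poly} and \eqref{eq:smooth}, the required norm is at most $C\|\psi\|_*^2$ times a sum of terms
\[
(s/d^2)^{\lceil b/2\rceil}\,d^{-a}s^iq^{a-2i},\qquad a+b=\ell,\quad i\le a/2.
\]
If $b$ is odd then $s\le d$, and we bound one factor $s/d^2$ by $q/d$. Every term is then at most $d^{-\ell}s^jq^{\ell-2j}$ with $j=i+\lfloor b/2\rfloor\le\lfloor\ell/2\rfloor$. This is geometric in $j$, so it is at most the sum of its two extreme values. That sum is $\Phi_{k,s}(q)$.
\end{proof}

We next bound the Fisher information of an upload. For a query $\phi$, define the Hilbert-valued function
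\[
\psi_\phi(x)=\bigoplus_{m\ge1}\sqrt{\frac{3^m}{m!}}\;\frac{\phi(x,1)^{\otimes m}-\phi(x,-1)^{\otimes m}}2 .
\]

\begin{lemma}\label{lem:fisher}
Suppose $\E[y\mid x]=G_w(x)$, and put $\mu(w)=\E[\psi_\phi G_w]$. At any point where $w\mapsto G_w\in L^1$ is differentiable, the upload \eqref{eq:upload} with $B$ examples and $\sigma\ge1$ has
\[
J(w)\le e^{3/2}B^2\sigma^{-2}\|\nabla\mu(w)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $f_w$ be the density of the upload for one example. Let $Y$ be the sum of $\phi$ over $B-1$ further examples. The density for $B$ examples is $\E_wf_w(M-Y)$. By the product rule and symmetry, its gradient is $B\,\E_w[(\nabla f_w)(M-Y)]$. Cauchy--Schwarz and integration over $M$ give $J\le B^2J_1$, where $J_1$ is the Fisher information of $f_w$.

For one example, the density of $M/\sigma$ relative to the standard Gaussian is
\[
\rho_w(\zeta)=\E_w\exp\Bigl(\frac{\ip\zeta\phi}\sigma-\frac{\|\phi\|^2}{2\sigma^2}\Bigr)
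=\sum_{m\ge0}\frac{\ip{\He_m(\zeta)}{\E_w\phi^{\otimes m}}}{m!\,\sigma^m}.
\]
Jensen's inequality gives $\rho_w\ge\exp(\ip\zeta{\E_w\phi}/\sigma-1/2)$. Hence $\|1/\rho_w\|_2\le e^{3/2}$. By Cauchy--Schwarz and (F2) with $t=4$,
\[
J_1=\E\frac{\|\nabla\rho_w\|^2}{\rho_w}\le e^{3/2}\sum_{m\ge1}\frac{3^m}{m!\,\sigma^{2m}}\|\nabla\E_w\phi^{\otimes m}\|^2 .
\]
Since $\Pr(y\mid x)=(1+yG_w(x))/2$ and $\sigma\ge1$, the sum is at most $\sigma^{-2}\|\nabla\mu\|^2$.
\end{proof}

An adaptive server may aim its queries at $w$, so a bound for most $w$ is not enough. We therefore modify the labels on the exceptional set.

\begin{lemma}\label{lem:cutoff}
For each client $p$ and rank-$r_p$ query $\phi$, there are a set $\cG$ with $\pi(\cG^c)\le2e^{-q}$ and label means $G_w(x)\in[-1,1]$ with the following properties. The map $w\mapsto G_w\in L^1$ is Lipschitz. For $w\in\cG$ we have $G_w(x)=g_p(\ip wz)$. Under $G_w$, the upload has $J(w)\le Cd\,n_p\Phi_p(q)$ for almost every $w$.
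\end{lemma}

\begin{proof}
Let $\mu(w)=\E[\psi_\phi\,g_p(\ip wz)]$ and $\bar\mu=\E_\pi\mu$. Each coordinate of the $m$-th block of $\psi_\phi$ depends on $\|x\|$ and at most $2mr_p$ forms. The squares of these coordinates sum to at most $3^m/m!$ pointwise. Also $\Phi_{k,2mr}\le(2m)^K\Phi_{k,r}$ and $\E(1+\|z\|^2/d)^K\le C$.

Apply Lemma~\ref{lem:visible} to each coordinate, and also (F1) with $t=2q$. Summing by Minkowski's inequality gives, for $A=C\Phi_p(q)$,
\[
\bigl\|(\|\nabla\mu\|^2)^\#\bigr\|_q\le A/e,\qquad \bigl\|\,\|\mu-\bar\mu\|^2\bigr\|_q\le\Delta^2A/e .
\]
Let $\cG$ be the set where $(\|\nabla\mu\|^2)^\#\le A$ and $\|\mu-\bar\mu\|^2\le\Delta^2A$. Markov's inequality gives $\pi(\cG^c)\le2e^{-q}$. Put
\[
\chi(w)=\bigl(1-\operatorname{dist}(w,\cG)/\Delta\bigr)_+,\qquad
G_w(x)=\chi(w)\,g_p(\ip wz)+(1-\chi(w))\,\E_{w'\sim\pi}g_p(\ip{w'}z).
\]
Then $\E[\psi_\phi G_w]=\bar\mu+\chi(\mu-\bar\mu)$.

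If $\chi(w)>0$, some point of $\cG$ lies within distance $\Delta$ of $w$. Along the connecting geodesic $\|\nabla\mu\|\le\sqrt A$, so $\|\mu(w)-\bar\mu\|\le2\Delta\sqrt A$. Since $\chi$ is $1/\Delta$-Lipschitz, the gradient of $\chi(\mu-\bar\mu)$ has norm at most $3\sqrt A$ at almost every such $w$. Where $\chi$ vanishes and is differentiable, that gradient is zero. Lemma~\ref{lem:fisher} and $B_p^2/\sigma_p^2=dn_p$ finish the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $w\sim\pi$ and $2\log(5P)\le q\le d$, and fix a client $p_0$. Suppose a server sends each client $p$ at most one rank-$r_p$ query, and outputs a unit vector $\hat w$ and a classifier $\hat f$. With probability at least $1-(C\cS(q)+2)/q$, both of the following hold:
\begin{itemize}
\item $\ip{\hat w}w^2\le4q/d$;
\item on the distribution of $p_0$, the accuracy of $\hat f$ exceeds that of the best constant guess by at most $C\sqrt{q/d}$.
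\end{itemize}
\end{theorem}

\begin{proof}
Condition on the server's own randomness. We may assume that it contacts all $P$ clients. Let $H$ be the sequence of uploads. The first $t-1$ uploads determine the $t$-th client and query, and hence the set $\cG_t$ of Lemma~\ref{lem:cutoff}. In the \emph{altered experiment}, the labels at step $t$ are drawn using the corresponding $G_w$. Let $\tilde f_w(H)$ be the resulting density of $H$. It is positive and Lipschitz in $w$.

The score $\nabla\log\tilde f_w$ is a sum of martingale differences, one per step. So the conditional Fisher informations add. Each client occurs once, and therefore
\[
\E_\pi\int\frac{\|\nabla\tilde f_w(H)\|^2}{\tilde f_w(H)}\,dH\le Cd\,\cS(q).
\]
Apply (F1) to $w\mapsto\tilde f_w(H)^{1/2}$ and integrate over $H$. The mutual information in the altered experiment satisfies
\[
I(w;H)=\int\operatorname{Ent}_\pi\bigl(\tilde f_w(H)\bigr)\,dH\le\frac{Cd\,\cS(q)}{2(d-1)}\le C\cS(q).
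\]

Let $\cE$ be the event that some $\cG_t$ misses $w$, or that one of the two conclusions fails. We bound the $\pi$-measure of $\cE$ for fixed $H$. The sets $\cG_t$ contribute at most $2Pe^{-q}$. By (F1), the overlap contributes at most $2e^{-q}$.

For the classifier, write $g=g_{p_0}$ and $\bar y=\bar y_{p_0}$. Its accuracy is at most $(1+|\bar y|+D(w))/2$, where
\[
D(w)=\E[(g(\ip wz)-\bar y)\hat f(x)].
\]
The best constant guess has accuracy $(1+|\bar y|)/2$. The function $D$ is $L$-Lipschitz. With $w,w'$ independent, Cauchy--Schwarz gives
\[
(\E_\pi D)^2\le\sum_{j\ge1}\|g_{[j]}\|_2^2\;\E\ip w{w'}^j\le1/d .
\]
By (F1), $D\le C\sqrt{q/d}$ outside a set of measure $e^{-q}$.

Thus $\cE$ has probability at most $5Pe^{-q}\le e^{-q/2}$ when $w$ and $H$ are independent. Data processing for relative entropy, applied to the indicator of $\cE$, bounds its probability in the altered experiment by
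\[
\frac{I(w;H)+\log2}{q/2}\le\frac{C\cS(q)+2}q .
\]
On $\cE^c$ we have $w\in\cG_t$ for all $t$, so the true and altered joint densities coincide there. Hence $\cE^c$ has the same probability in both experiments.
\end{proof}

\subsection{Upper Bound Proofs}

We first distribute the clients over the levels of Algorithm~\ref{alg:main}.

\begin{lemma}\label{lem:schedule}
Suppose $\cS(q)\ge32R^2q$ on $[1,Q]$. Then there are $j_0$ and disjoint groups $A_{j_0},\dots,A_{R-1}$ such that:
\begin{itemize}
\item the exponents within each group have the same parity;
\item $\sum_{p\in A_j}n_p\Phi_p(q_j)\ge\cS(q_j)/(8R)$;
\item either $j_0=0$, or every client in $A_{j_0}$ has exponent one.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose the clients of exponent one supply at least half of $\cS(q_j)$ at some level. Let $j_0$ be the last such level, and let $A_{j_0}$ consist of those clients. If there is no such level, let $j_0=0$.

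At every remaining level $j\ge j_0$, the clients with $k_p\ge2$ supply an amount $\cS'\ge\cS(q_j)/2$. Each contributes at most $2q_j$, since $n_p\le d$ and $\Phi_p(q)\le2q/d$. Assign these clients independently and uniformly to the $R$ levels. The supply assigned to level $j$ has mean $\cS'/R$ and variance at most $2q_j\cS'/R$. By Chebyshev's inequality, it falls below $\cS'/(2R)$ with probability at most $8q_jR/\cS'\le1/(2R)$. So at least half of all assignments work at every level, and the server can find one by resampling. At each level keep the parity with the larger supply.
\end{proof}

\begin{lemma}\label{lem:client}
Fix $u$ and let $a=\ip uw$. If $C_0$ is large enough, each example of client $p$ is clipped with probability at most $1/(100dP)$. If clipping is omitted, then
\[
\E m_p=B_pc_pt_p\,w,\qquad \operatorname{Cov}(m_p)\preceq2\sigma_p^2\kappa^2I,
\]
where $t_p$ is a nonnegative multiple of $a^{\epsilon_p}$. Let $0<\theta\le1\le q$. If $k_p=1$ or $a^2\ge\theta q/d$, then $t_p^2\ge\theta^K\Phi_p(q)/2$.
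\end{lemma}

\begin{proof}
Drop the index $p$ and put $\ell=k-1$. The coefficient tensor of $F$ is the symmetrization of $e_1^{\otimes\epsilon}\otimes(e_1e_1^\top+I/\sqrt r)^{\otimes\iota}$. Its norm is at most $2^\iota$, so $\|F^\diamond\|_2\le C$. Comparing Hermite monomials gives $\|\Psi\|_2\le\|F^\diamond\|_2$. Hence $\E\|\nabla\Psi\|^2=k\|\Psi\|_2^2\le C$.

The gradient of the loss has norm at most $2\|x\|\,\|\nabla\Psi(V^\top x)\|/\kappa$. The covariance of $x$ has trace $O(d\log d)$ and Frobenius norm $O(d)$. By (F2), for $t\ge2$,
\[
\bigl\|\,\|x\|^2\bigr\|_t\le Cd(\log d+t),\qquad \bigl\|\,\|\nabla\Psi\|^2\bigr\|_t\le Ct^{K-1}.
\]
Markov's inequality with $t=\log(200dP)$ proves the claim about clipping.

Without clipping, $m=\sum_i(y_i-\bar y)\varphi(z_i)z_i+\sigma\kappa\zeta$, where $\varphi(z)=F^\diamond(V^\top z)$ has Hermite degree $\ell$. Given $V$, integration by parts yields
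\[
\E[(y-\bar y)\varphi\,z]=w\,\E[g'(\ip wz)\varphi]+\E[(g(\ip wz)-\bar y)\nabla\varphi].
\]
The last term vanishes because $g-\bar y$ has no components of degree below $k$. The degree-$\ell$ component of $g'(\ip wz)$ is $c_p\ip{w^{\otimes\ell}}{\He_\ell(z)}/\ell!$. So the first term is $c_pF(V^\top w)\,w$, and $t_p=\E_VF(V^\top w)$.

Now $\|V^\top w\|^2=a^2+(1-a^2)\beta$, where $\beta\sim\mathrm{Beta}(\frac{r-1}2,\frac{d-r}2)$. For $r=1$ or $r=d$, read $\beta$ as the constant $0$ or $1$. The variable $\beta$ has mean $\frac{r-1}{d-1}$ and variance at most $1/d$. Hence $\operatorname{Var}F(V^\top w)\le C/d$. In every unit direction, the variance of $m$ is at most
\[
CB+CB^2/d+\sigma^2\kappa^2\le2\sigma^2\kappa^2,
\]
because $B\le d$.

For $k=1$ we have $t_p=1$ and $\Phi_p=2$. Otherwise, Jensen's inequality and $(r-1)/\sqrt r\ge\sqrt r-1$ give
\[
|t_p|\ge|a|^\epsilon\Bigl(a^2+\frac{\sqrt r-1}d\Bigr)^\iota\ge\Bigl(\frac{\theta q}d\Bigr)^{\epsilon/2}\Bigl(\frac{\theta\max(q,\sqrt r)}d\Bigr)^\iota .
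\]
Squaring proves the last claim.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a constant $C_1$ such that the following holds with $\Gamma=C_1\Lambda^{K+2}$. Suppose $\cS(q)\ge\Gamma q$ for all $q\in[1,Q]$. Then for every $w$, with probability at least $0.96$, Algorithm~\ref{alg:main} returns $\hat w$ with
\[
\ip{\hat w}w^2\ge\frac{\cS(Q)}{\cS(Q)+\Gamma d}\ge\frac Q{2d}.
\]
\end{theorem}

\begin{proof}
Since $R\le C\Lambda$, Lemma~\ref{lem:schedule} applies when $C_1$ is large. There are at most $dP$ examples. By Lemma~\ref{lem:client}, the run agrees with the unclipped run with probability at least $0.99$. We analyze the unclipped run.

Let $\theta=10^{-4}$. We show by induction that each round $j$ either uses only exponent one or starts with $\ip uw^2\ge\theta q_j/d$. This holds for the first round with probability at least $0.99$, since a coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$.

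Consider round $j$, conditionally on the past, and put $\cS_j=\sum_{p\in A_j}n_p\Phi_p(q_j)$. The vectors $m_p$ are independent. All $t_p$ in the group have the same sign, because the exponents have the same parity. By Lemma~\ref{lem:client}, the mean of $\sum_p\alpha_pm_p$ is a multiple of $w$ of length at least $cd\,\cS_j$. Its covariance is at most $2\kappa^2d\,\cS_j\,I$. After rescaling, the sum is $bw+\xi$, with $\E\xi=0$, $\operatorname{Cov}\xi\preceq I$ and
\[
b^2\ge\frac{cd\,\cS_j}{\kappa^2}\ge\frac{c\,\cS(q_j)}{R\Lambda^K}\ge400R .
\]
By Markov's inequality, $\ip\xi w^2\le100R$ and $\|\xi\|^2\le100Rd$ with probability at least $1-1/(50R)$. On this event the new $u$ satisfies
\[
\frac{1-\ip uw^2}{\ip uw^2}\le\frac{400Rd}{b^2}\le\frac{\Gamma d}{\cS(q_j)}\le\frac d{q_j}.
\]
Hence $\ip uw^2\ge q_j/(2d)$. This continues the induction, because the next level is at most $2q_j$. At the last level, the same display gives the theorem. The total failure probability is at most $0.01+0.01+0.02$.
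\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\Lambda=\Theta(\log d)$. Part (a) is Theorem~\ref{thm:upper} with $Q=d$, since $n\le\cS(d)\le2n$ and $\cS(d)\ge d\,\cC$.

For part (b), note that $\cS$ is nondecreasing and $\cS(tq)\le t^{K-1}\cS(q)$ for $t\ge1$. Move a minimizer in \eqref{eq:cap} to the nearest point $q$ of $[2\Lambda,d/\Lambda]$. This changes it by a factor of at most $2\Lambda$, so $\cS(q)/q\le(2\Lambda)^K\cC=o(1)$. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
We have $\cS(q)/q=n\,d^{-(k-1)}(q^{k-2}+q^{\epsilon-1}\bar r^{\,\iota})$. The first term in parentheses is increasing, and the second is nonincreasing. Both equal $\bar r^{\,k/2-1}$ at $q=\sqrt{\bar r}$.
\end{proof}

We close with isotropic inputs $x=z$ and queries that do not use $\|x\|$. These are special cases of Definition~\ref{def:query}, so Theorem~\ref{thm:lower} applies. For Theorem~\ref{thm:upper}, let each client upload only the first column of its gradient, with every coordinate of each example's gradient clipped to $[-d^{-1/2},d^{-1/2}]$. This is a query of the allowed kind. By (F2) and a union bound, the clipping is inactive with probability at least $0.99$ when $C_0$ is large. The rest of the proof is unchanged.

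\end{document}
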